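# Strategic Classification without Prior Knowledge of User Manipulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lechner, Urner and Ben-David (2023) proposed to cope with unknown strategic manipulations by publishing classifiers in rounds and observing unlabeled, manipulated data. Their guarantees require a known, totally ordered family of candidate manipulation graphs. We ask whether every class of finite VC dimension can be learned when nothing is known about the graph and individuals may choose any feasible manipulation.

The answer is no. We construct a class of VC dimension two on which no finite number of examples and rounds improves on a constant classifier, even in the realizable case. However, the obstacle disappears if the learner knows the marginal distribution, or if the class satisfies a tameness condition met by halfspaces, polynomial threshold functions and standard neural networks. Then, in the realizable case, a class of VC dimension $d$ can be learned against every graph in $d$ rounds, whatever the target accuracy. This number is optimal, and $2d$ rounds allow polynomial sample sizes. We also give a constant-factor agnostic guarantee.

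## 1. Introduction

Suppose a bank has to publish its lending rule. It holds records of past customers and knows which of them repaid. Once the rule is public, some applicants who would be refused alter their files until they are accepted. The bank does not know which alterations are possible. It cannot tell altered files from honest ones, and it will not see defaults for years. It can revise its rule only a few times, and later applicants may hear what worked for earlier ones. Can the bank reach a rule that accepts almost all good customers and that almost no bad customer can game?

The strategic batch-learning protocol of Lechner et al. (2023) models this situation. The learner starts from one clean labeled sample. After each publication it receives an unlabeled batch, which has responded to the published classifier along an unknown *manipulation graph*. Responses must be feasible, but need not be optimal in any sense. Lechner et al. give learners for the case where the graph lies in a known chain, so that only the strength of the manipulations is uncertain. Often, however, the decision maker does not even know what kind of manipulation to expect.

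We study the same protocol with no assumption on the graph. Ordinary generalization is then of little help. A single wrongly accepted point, of probability zero, may be reachable by every negative individual. The learner has to close all such points while still accepting positive individuals it has never seen.

We show that for the usual hypothesis classes this takes only $d$ revisions, and the learner never has to identify who manipulated. We also show that finite VC dimension alone does not make it possible.

### 1.1. Related Work

Strategic classification was formalized by Hardt et al. (2016). Manipulation graphs are due to Zhang & Conitzer (2021). The strategic loss is due to Lechner & Urner (2022), who adapt Montasser et al. (2019) to show that every VC class is improperly learnable when the graph is known.

Earlier results on unknown manipulations restrict the graphs or the hypotheses. Lechner et al. (2023) assume a totally ordered graph class. Under different losses and feedback, Cohen et al. (2024) assume a finite class of graphs of bounded degree, and Shao et al. (2023) treat finite hypothesis classes. Filmus et al. (2026) assume that both the hypotheses and the given neighborhoods are definable over the reals. For adversarial robustness with unknown perturbation sets, the learners of Montasser et al. (2021) need an attack oracle and finite Littlestone dimension, which excludes thresholds. Our upper bounds allow arbitrary graphs and infinite Littlestone dimension, and they use only unlabeled feedback.

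Technically, our upper bounds are closest to work on prediction with abstention under adversarial injections. Goel et al. (2023) handle all VC classes when the clean distribution is known. Yu & Blanchard (2026) introduce the *reduction dimension* to handle adaptive adversaries, and our tameness condition is a relaxation of theirs. Blanchard et al. (2026) average a weighted potential over subsamples and make a leave-one-out bound uniform over version spaces. Our Lemma 3.5 has the same outline, with a different potential. They also observe that an adversary can reduce an empirical potential without reducing its population version, a phenomenon that underlies our lower bound. In their model mistakes are revealed, and the mistake bounds grow with the horizon. Here mistakes are hidden, and the number of rounds does not depend on the accuracy. Our algorithm also recalls the container method (Balogh et al., 2015; Saxton & Thomason, 2015), in that a few points of a set determine a slightly larger set that contains it.

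Our lower bound has to defeat a learner that experiments. It may publish arbitrary classifiers to extract information about a graph that was fixed in advance. We deal with this through a theorem of Auinger, Bitterlich & Otto (2022) on finite inverse monoids, from the line of work on extending partial automorphisms (Herwig & Lascar, 2000).

### 1.2. Overview of our results

Section 3 contains the positive results. Suppose that $\mathrm{VC}(\mathcal H)=d$, and that $\mathcal H$ is tame or the marginal is known. In the realizable case, $d$ rounds suffice against all graphs (Theorem 3.6), and $d-1$ rounds do not suffice in general (Observation 3.1). In particular, halfspaces in $\mathbb R^p$ have round complexity $\Theta(p)$. In the agnostic case we obtain loss $O(\mathrm{opt})+\epsilon$ in $O(d\log^2(2d/\epsilon))$ rounds (Theorem 3.7).

Section 4 contains the impossibility theorem. There is a class of VC dimension two that is not even weakly learnable (Theorem 4.1). For this class, knowing the marginal makes the difference between two rounds and no learner at all. The example satisfies both dimension assumptions in Theorem 3.11 of Lechner et al. (2023). So the total order in that theorem cannot be dropped, even for improper learners.

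Our learners are improper, as they must be in general (Lechner et al., 2023, Observation 4.1). We make no claim of computational efficiency. All proofs are in the appendix.

## 2. Setup

**Basic learning theoretic notions.** Let $P$ be a distribution over $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have finite VC dimension $d\ge1$. A classifier $h$ *accepts* $x$ if $h(x)=1$ and *rejects* it otherwise. Its classification error is $L_P^{0/1}(h)$. By Sauer's lemma, $\mathcal H$ induces at most $(n+1)^d$ labelings on $n$ points. For this and other standard facts see Shalev-Shwartz & Ben-David (2014). We assume that all sets and suprema that occur are measurable, which is automatic for countable $\mathcal X$.

**Strategic classification.** A manipulation graph $g$ is a directed graph on $\mathcal X$, with out-neighborhoods $N_g(x)$. The class of all such graphs is $\mathcal G_{\rm all}$. When $h$ is published, an individual at a rejected point $x$ moves to an accepted point of $N_g(x)$ if there is one. All other individuals stay where they are.

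**Definition 2.1** (Strategic loss; Lechner & Urner, 2022). We set $\ell^g(h,x,1)=1$ if $h$ rejects $x$, and $\ell^g(h,x,0)=1$ if $h$ accepts some point of $\{x\}\cup N_g(x)$. Otherwise the loss is $0$. Its expectation is
$$L_P^g(h)=L^+(h)+L^-(h),$$
where the two terms are the contributions of the labels $1$ and $0$. Let $\mathrm{opt}=\inf_{h\in\mathcal H}L_P^g(h)$. The pair $(P,g)$ is *realizable* if $\mathrm{opt}=0$.

**Definition 2.2** (Batch protocol; Lechner et al., 2023). The pair $(P,g)$ is fixed in advance. In round $0$ the learner receives a labeled i.i.d. sample from $P$ and publishes $h^0$. In round $t=1,\dots,T$, a fresh i.i.d. batch responds to $h^{t-1}$. The learner sees only the resulting unlabeled points, and publishes $h^t$.

The protocol does not restrict which accepted neighbor an individual selects. We call the mechanism that makes these selections a *response rule*. It may depend on the current batch and on everything that happened earlier.

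**Definition 2.3.** A learner *learns $\mathcal H$ under $\mathcal G$ in $T$ rounds in the realizable case* if, given $\epsilon,\delta\in(0,1)$, it achieves $L_P^g(h^T)\le\epsilon$ with probability at least $1-\delta$, for every realizable $(P,g)$ with $g\in\mathcal G$ and every response rule. Its sample sizes must not depend on $P$, $g$ or the response rule.

## 3. Batch Learning under Arbitrary Graphs

### 3.1. Classes with Few Negative Points

Let $\mathcal X=\{x_0\}\cup\{1,2,\dots\}$, and let $\mathcal H_d$ consist of the classifiers that reject $x_0$ and at most $d$ other points. Suppose that the positive individuals are spread thinly. The learner can then afford to reject *every* point that appeared in an earlier batch. Each round with a successful manipulation closes one of the $d$ dangerous points, although the learner never finds out which point it was. One cannot be faster.

**Observation 3.1.** *For $\epsilon\le 1/(8d)$ and $\delta\le1/2$, no learner learns $\mathcal H_d$ under $\mathcal G_{\rm all}$ in $d-1$ rounds in the realizable case, even if it is given $P_{\mathcal X}$. The same holds for halfspaces in $\mathbb R^p$ with $p\ge 2d+2$.*

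### 3.2. General VC-Classes

For a tuple $B$ of points, let $\mathcal H_B$ be the set of hypotheses that reject all entries of $B$. We write $Bx$ for $B$ with $x$ appended.

**Definition 3.2.** Let $C_B^k$ be the set of labeled samples of length $k$ that are consistent with some member of $\mathcal H_B$. Let $D_{\mathcal H}(r,k)$ be the VC dimension of the family $\{C_B^k:|B|\le r\}$. The class $\mathcal H$ is *tame* if $D_{\mathcal H}(r,k)<\infty$ for all $r,k$.

This condition does not involve manipulations.

**Observation 3.3.**

- *If $\mathcal X$ is finite, then $D_{\mathcal H}(r,k)\le r\log_2(|\mathcal X|+1)$.*
- *Classes of finite reduction dimension are tame. These include all classes of VC dimension one. For halfspaces in $\mathbb R^p$, $D_{\mathcal H}(r,k)=O(p^2r\log(2prk))$.*
- *Classes definable in an o-minimal expansion of the real field are tame. These include polynomial threshold functions of bounded degree, and ReLU or sigmoid networks of fixed architecture.*

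Our learner measures how much freedom remains in $\mathcal H_B$ by a potential.

**Definition 3.4.** A nonnegative function $\Psi$ on tuples of length at most $T+1$ is an *$(A,\kappa)$-potential of depth $T$* for $h^*\in\mathcal H$ if:

- (P1) $\Psi(\emptyset)\le A$;
- (P2) $\Psi(B)\ge1$ whenever $h^*\in\mathcal H_B$;
- (P3) $\mathbb E_{(x,y)\sim P}[\,y\,\Psi(Bx)\,]\le\kappa\,\Psi(B)$ whenever $|B|\le T$.

**Lemma 3.5.** *Suppose that $\mathcal H$ is tame or that $P_{\mathcal X}$ is given. Let $n\ge1$, and let $s$ be either $0$ or an integer at least $\log_2(n+2)$. Put*
$$A=2^s(n+1)^d,\qquad \kappa=\frac{9\,(d\log_2(n+2)+s+1)}{n+1},\qquad \alpha=\begin{cases}\kappa/(18n)&s=0,\\ s/(18n)&s>0.\end{cases}$$
*From a labeled sample one can compute a function $\Psi$ with the following property. For each fixed $h^*\in\mathcal H$ with $L_P^{0/1}(h^*)\le\alpha$, with probability at least $1-\delta$, $\Psi$ is an $(A,\kappa)$-potential of depth $T$ for $h^*$. The sample size is polynomial in $n$, $d$, $\log(1/\delta)$ and, if $P_{\mathcal X}$ is not given, $D_{\mathcal H}(T,n+1)$.*

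For $s=0$ the potential starts at about $n^d$, and declaring a typical positive point negative divides it by about $n$. The learner accepts only points that cause a comparable drop. A negative individual who gets accepted therefore supplies a point that $h^*$ rejects and that causes such a drop. By (P2), there is room for only $d$ of these drops.

The learner does not know which entries of a batch are of this kind, so it sums over all choices. This costs one factor of the batch size per round, which is small compared with $n$.

---

**Algorithm 1** Successive Tightening

**Input:** potential $\Psi$, threshold $\tau$, number of rounds $T$

**for** $t=0,\dots,T$ **do**

1. Let $W_t=\sum_B\Psi(B)$ and $W_t(x)=\sum_B\Psi(Bx)$, where $B$ ranges over $L_1\times\dots\times L_t$ with multiplicity. For $t=0$ the only term is $B=\emptyset$.
2. Let $a_t$ accept $x$ if and only if $W_t(x)\le\tau W_t$.
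3. Publish $h^t=\min\{a_0,\dots,a_t\}$.
4. If $t<T$, receive the next batch and let $L_{t+1}$ be the list of its entries that $h^t$ accepts.

---

**Theorem 3.6.** *Let $\mathrm{VC}(\mathcal H)=d$, and suppose that $\mathcal H$ is tame or that $P_{\mathcal X}$ is given. For every $T\ge d$, Algorithm 1 with suitable inputs learns $\mathcal H$ under $\mathcal G_{\rm all}$ in $T$ rounds in the realizable case, using batches of size $m=\lceil\frac2\epsilon\ln\frac{3T}\delta\rceil$.*

*For $T=2d$, the size of the labeled sample is polynomial in $d$, $1/\epsilon$, $\log(1/\delta)$ and, if $P_{\mathcal X}$ is not given, $D_{\mathcal H}(2d,n+1)$, where $n=\tilde O(d^4m^2/\epsilon^2)$.*

For example, halfspaces in $\mathbb R^p$ can be learned against all graphs in $p+1$ rounds, and with polynomially many examples in $2p+2$ rounds. By Observation 3.1, $\lfloor p/2\rfloor-1$ rounds are necessary.

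In the agnostic case only a constant threshold is affordable. We compensate by counting how many entries of each batch $h^*$ rejects.

**Theorem 3.7.** *There is a universal constant $C$ such that, under the assumptions of Theorem 3.6, some learner achieves $L_P^g(h^T)\le C\cdot\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, for all $P$, $g$ and response rules, with $T=O(d\log^2(2d/\epsilon))$. Its sample sizes are polynomial in $d$, $1/\epsilon$, $\log(1/\delta)$ and, if $P_{\mathcal X}$ is not given, $D_{\mathcal H}(T,n+1)$, where $n=\tilde O(d/\epsilon)$.*

## 4. An Unlearnable VC-Class

One might expect that enough data can always replace knowledge of the marginal. Our main theorem shows otherwise.

**Theorem 4.1.** *There are a countable domain $\mathcal X$, a class $\mathcal H$ with $\mathrm{VC}(\mathcal H)\le2$, and a graph class $\mathcal G$ with the following property. For every learner, possibly randomized and improper, that uses at most $T$ rounds and at most $M$ examples in total, and for every $\gamma>0$, there are a realizable pair $(P,g)$ with $g\in\mathcal G$ and a response rule such that*
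$$\Pr\big[L_P^g(h^T)\ge\tfrac12-\gamma\big]\ge1-\gamma .$$
*Moreover:*

- *All edges of all graphs in $\mathcal G$ leave the same point $x_0$.*
- *The response rule is deterministic. It depends only on the published classifier and on the points to which earlier individuals moved.*
- *The conclusion holds even if the learner sees the true label and the original features of every individual.*

One of the two constant classifiers always has loss at most $1/2$, so the theorem excludes any nontrivial guarantee. By Observation 3.3 and Theorem 3.6, no such class has VC dimension one. Since only $x_0$ can move, the joint manipulation loss class $(\mathcal G\times\mathcal H)_{\ell^{\rm mani}}$ of Lechner et al. (2023) has VC dimension at most one.

In ordinary classification, VC classes are learnable whether or not the marginal is known. Theorems 3.6 and 4.1 show that this fails here.

**Corollary 4.2.** *In the realizable case, some hypothesis class is learnable under $\mathcal G_{\rm all}$ in two rounds when $P_{\mathcal X}$ is given, and is not learnable in any number of rounds otherwise.*

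The construction arranges the points reachable from $x_0$ along a tree, and successive manipulators walk down one branch. Each node of the branch has two kinds of children.

A *shift* child holds reachable points that the learner cannot distinguish from unseen positive individuals. So any classifier that accepts unseen positives can be gamed.

A *copy* child holds an indistinguishable copy of almost the entire reachable set. So whenever an experiment forces a manipulation, the manipulators can move into a copy and stay on their branch. A finite set cannot contain a proper copy of itself. We therefore give the nodes levels, copy only lower levels, and cut off the graph at a random level.

These indistinguishability requirements are partial symmetries, and the main task is to show that they are compatible with VC dimension two. Among any three of the points, we find two such that every composition of symmetries that retains those two also retains the third. Appendix A turns this into a finite hypothesis class.

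The argument uses the manipulators' memory. It makes no claim about response rules that depend on the current classifier alone. We also do not claim that tameness is necessary, and an exact characterization of the learnable classes remains open.

## 5. Ethics discussion

Algorithm 1 tightens its rule in response to all accepted applicants, honest or not. Its rejections are therefore not evidence of wrongdoing. Our bound on wrongly rejected individuals is an average over the population, and it does not prevent them from being concentrated in one group. The guarantees on manipulation concern the final classifier, so earlier classifiers may be gamed.

## References

Auinger, K., Bitterlich, J., and Otto, M. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273, 2022.

Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.

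Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

Cohen, L., Mansour, Y., Moran, S., and Shao, H. Learnability gaps of strategic classification. *COLT*, 2024.

Filmus, Y., Moran, S., Nesterova, E., Rosenfeld, N., and Shlimovich, A. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

Goel, S., Hanneke, S., Moran, S., and Shetty, A. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. *ITCS*, 2016.

Herwig, B. and Lascar, D. Extending partial automorphisms and the profinite topology on free groups. *Trans. Amer. Math. Soc.*, 2000.

Kellendonk, J. and Lawson, M. V. Partial actions of groups. *Int. J. Algebra Comput.*, 2004.

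Laskowski, M. C. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

Lechner, T. and Urner, R. Learning losses for strategic classification. *AAAI*, 2022.

Lechner, T., Urner, R., and Ben-David, S. Strategic classification with unknown user manipulations. *ICML*, 2023.

Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

Saxton, D. and Thomason, A. Hypergraph containers. *Invent. Math.*, 2015.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Shao, H., Blum, A., and Montasser, O. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

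Yu, J. and Blanchard, M. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

Zhang, H. and Conitzer, V. Incentive-aware PAC learning. *AAAI*, 2021.

## A. Note on realizing partial symmetries

Let $R$ be a finite set. Let $\mathcal M$ be a set of partial injections of $R$ that contains the identity and is closed under composition and inversion. Then $\mathcal M$ is a finite inverse monoid. We write $f\subseteq f'$ if $f$ is a restriction of $f'$. We use the following form of the theorem that every finite inverse monoid has a finite $F$-inverse cover.

**Theorem A.1** (Auinger et al., 2022, Theorems 2.1 and 2.7). *There are a finite group $\Gamma$ and a map $\psi:\Gamma\to\mathcal M$ such that*
$$\psi(1)=\mathrm{id},\qquad\psi(k^{-1})=\psi(k)^{-1},\qquad\psi(k)\circ\psi(l)\subseteq\psi(kl)$$
*for all $k,l\in\Gamma$, and every $f\in\mathcal M$ is a restriction of some $\psi(k)$.*

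The next lemma is the standard globalization of a partial group action (Kellendonk & Lawson, 2004).

**Lemma A.2.** *There are a finite set $X$ and a random injection $\theta:R\to X$ such that:*

1. *For every $f\in\mathcal M$, the maps $\theta\circ f$ and $\theta|_{\mathrm{dom}f}$ have the same distribution.*
2. *For all $\theta_1,\theta_2$ in the support of $\theta$, the partial map $\theta_2^{-1}\circ\theta_1$ belongs to $\mathcal M$.*

*Proof.* On $\Gamma\times R$, put $(k,r)\sim(l,r')$ if $\psi(l^{-1}k)(r)=r'$. The three displayed properties make this relation reflexive, symmetric and transitive. Let $X$ be the set of classes, and let $\theta_k(r)$ be the class of $(k,r)$. Each $\theta_k$ is injective, because $\psi(1)=\mathrm{id}$. Let $\theta=\theta_k$ for uniformly random $k\in\Gamma$.

By definition $\theta_l^{-1}\circ\theta_k=\psi(l^{-1}k)$, which gives (2). If $f\subseteq\psi(l)$, then $\theta_k\circ f=\theta_{kl}|_{\mathrm{dom}f}$. Since $kl$ is uniform, this gives (1). ∎

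## B. Proofs

### B.1. Batch Learning under Arbitrary Graphs

#### B.1.1. Classes with Few Negative Points

*Proof of Observation 3.1.* Let the learner use $M$ examples in total, and let $N$ be large. The marginal puts mass $1/2$ on $x_0$ and spreads the rest uniformly over $[N]$. Draw $u_1,\dots,u_d$ independently and uniformly from $[N]$. The negative points are $x_0,u_1,\dots,u_d$, and the edges are $(x_0,u_i)$ for $i\le d$. This pair is realizable. Individuals who move choose the accepted $u_i$ of least index.

Define *run $i$* by keeping the same draws and the same randomness of the learner, labeling all sampled points of $[N]$ positive, and deleting entry $i$ from the list of destinations. Its output $h_i$ is independent of $u_i$.

Except with probability $Md/N$, no $u_j$ is drawn as an example. At most $d-1$ indices are used as destinations, so the true run then coincides with run $i$ for some $i$. Success requires that $h_i$ rejects $u_i$ and rejects at most $2\epsilon N+d$ points of $[N]$. For each $i$ this has probability at most $2\epsilon+d/N$. The success probability, averaged over the $u_i$, is thus at most $2d\epsilon+(d^2+Md)/N$. This is less than $1/2$ for large $N$.

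For halfspaces, identify $x_0$ with $0$ and embed each integer $t$ as $(t,t^2,\dots,t^p)$. The inequality $t^2\prod_i(t-u_i)^2\ge1/2$ defines a halfspace that realizes the same labels. ∎

#### B.1.2. General VC-Classes

*Proof of Observation 3.3.* The first item holds because there are at most $(|\mathcal X|+1)^r$ tuples $B$.

A class has $r$-reduction dimension $D$ if, on any $N\ge D$ points, the subclasses cut out by at most $r$ labeled examples have at most $N^D$ distinct projections. If $j$ samples of length $k$ are shattered by the sets $C_B^k$, then $2^j\le\max\{jk,\lceil D\rceil\}^D$. Hence $j=O(D\log(2Dk))$. Yu & Blanchard (2026) show that $D$ is finite for classes of VC dimension one, and that $D=O(p^2r)$ for halfspaces.

If $\mathcal H$ is definable, then so is the family of sets $C_B^k$ with $|B|\le r$, by existential quantification over the parameters of a hypothesis. Definable families in o-minimal structures have finite VC dimension (Laskowski, 1992). The listed examples are definable in the real exponential field, which is o-minimal (Wilkie, 1996). ∎

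We now construct the potential. Put $\kappa_0=\kappa/3$. For a labeled sample $\sigma$ of length $n$ and a labeling $p$ of its points, let $e(p)$ be the number of errors of $p$ on $\sigma$. Define
$$\Phi_\sigma(B)=\sum_{p}2^{\,s-e(p)},$$
where $p$ ranges over the distinct labelings induced by $\mathcal H_B$, provided that one of them has $e(p)\le s$. Otherwise put $\Phi_\sigma(B)=0$.

Then $\Phi_\sigma(B)\in\{0\}\cup[1,A]$ and $\Phi_\sigma(Bx)\le\Phi_\sigma(B)$. Let $\rho_\sigma(B,x)=\Phi_\sigma(Bx)/\Phi_\sigma(B)\in[0,1]$, with $0/0=0$.

**Claim B.1.** *For every distribution $Q$ over $\mathcal X\times\{0,1\}$ and every $B$,*
$$\mathbb E_{\sigma\sim Q^n,\,(x,y)\sim Q}[\,y\rho_\sigma(B,x)\,]\le\kappa_0 .$$

*Proof.* Fix $n+1$ examples $(x_i,y_i)$, and let $\sigma_i$ omit the $i$-th one. Let $\mathcal F$ be the set of labelings of all $n+1$ points induced by $\mathcal H_B$. Give $p\in\mathcal F$ the weight $w(p)=2^{s-e(p)}$, with errors counted on all $n+1$ examples. Let $W$ be the total weight.

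Suppose that $y_i\rho_{\sigma_i}(B,x_i)>0$. The labelings induced by $\mathcal H_{Bx_i}$ on $\sigma_i$ correspond to the $p\in\mathcal F$ with $p_i=0$, and they have one error fewer. Hence
$$\Phi_{\sigma_i}(Bx_i)=2\sum_{p:\,p_i\ne y_i}w(p).$$
In particular $W\ge1/2$. Each labeling induced by $\mathcal H_B$ on $\sigma_i$ has at most two extensions in $\mathcal F$, of relative weights $1$ and $1/2$. Hence $\Phi_{\sigma_i}(B)\ge\frac23W$.

So either all terms $y_i\rho_{\sigma_i}(B,x_i)$ vanish, or $W\ge1/2$ and
$$\sum_iy_i\rho_{\sigma_i}(B,x_i)\le3\,\mathbb E_{p\sim w/W}[e(p)].$$
The entropy of $w/W$ equals $\mathbb E[e(p)]-s+\log_2W$, and it is at most $\log_2|\mathcal F|\le d\log_2(n+2)$. Thus $\mathbb E[e(p)]\le d\log_2(n+2)+s+1$. In both cases the sum is at most $(n+1)\kappa_0$, and exchangeability finishes the proof. ∎

*Proof of Lemma 3.5.* We will obtain a distribution $\nu$ over labeled samples of length $n$ such that:

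- (a) $\mathbb E_{\sigma\sim\nu,\,(x,y)\sim P}[\,y\rho_\sigma(B,x)\,]\le2\kappa_0$ for all $|B|\le T$;
- (b) with $\nu$-probability at least $1-\kappa_0$, $h^*$ makes at most $s$ errors on $\sigma$.

Given $\nu$, put $\Psi(B)=0$ if $\nu\{\sigma:\Phi_\sigma(B)=0\}>\kappa_0$. Otherwise put
$$\Psi(B)=\exp\mathbb E_{\sigma\sim\nu}\ln\max\{\Phi_\sigma(B),1\}.$$
Property (P1) is clear, and (P2) follows from (b).

For (P3), suppose that $\Psi(Bx)>0$, so that $\Psi(B)>0$ as well. The ratio $\max\{\Phi_\sigma(Bx),1\}/\max\{\Phi_\sigma(B),1\}$ is at most $1$. It equals $\rho_\sigma(B,x)$ outside a set of $\nu$-measure at most $\kappa_0$. Jensen's inequality gives
$$\Psi(Bx)\le\Psi(B)\big(\mathbb E_\nu\,\rho_\sigma(B,x)+\kappa_0\big).$$
This also holds when $\Psi(Bx)=0$. Together with (a), it gives (P3).

It remains to obtain $\nu$. We will use that
$$\Pr[\mathrm{Bin}(n,\eta)>s]\le\kappa_0/2\quad\text{whenever }\eta\le3\alpha.\tag{1}$$
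For $s=0$ this is a union bound. For $s>0$ the mean is at most $s/6$, so Chernoff's bound gives at most $2^{-s}\le1/(n+2)\le\kappa_0/2$.

*Known marginal.* With $O((d+\log(1/\delta))/\alpha^2)$ examples, an empirical risk minimizer $\hat h\in\mathcal H$ has error at most $2\alpha$ with probability at least $1-\delta$. Let $Q$ be $P_{\mathcal X}$ labeled by $\hat h$, and let $\nu=Q^n$. The error of $h^*$ under $Q$ is at most $3\alpha$, so (1) gives (b). Replacing $y$ by $\hat h(x)$ changes the expectation in (a) by at most $2\alpha\le\kappa_0$. So Claim B.1 gives (a).

*Tame class.* Let $\nu$ be uniform over independent samples $\sigma_1,\dots,\sigma_q\sim P^n$, and put $D=\max\{1,D_{\mathcal H}(T,n+1)\}$. Introduce independent auxiliary examples $(x_j,y_j)\sim P$ for $j\le q$.

The vector $(y_j\rho_{\sigma_j}(B,x_j))_{j\le q}$ depends on $B$ only through which labelings of the $q$ extended samples lie in $C_B^{n+1}$. At most $q(n+2)^d$ of these labelings are consistent with $\mathcal H$. By Sauer's lemma, the vector takes at most $N=(q(n+2)^d+1)^D$ values over all $|B|\le T$.

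By symmetrization and Massart's lemma, the expected supremum over $B$ of the vector's average minus its mean is at most $2\sqrt{2\ln N/q}$. By Jensen's inequality, this bound persists when the auxiliary examples are integrated out inside the supremum. McDiarmid's inequality and Claim B.1 now show that, with probability at least $1-\delta/2$, the left side of (a) is at most
$$\kappa_0+2\sqrt{2\ln N/q}+\sqrt{\ln(2/\delta)/(2q)}$$
for all $|B|\le T$. Some $q=\tilde O((Dd+\log(1/\delta))/\kappa_0^2)$ therefore gives (a). By (1) and Hoeffding's inequality, such a $q$ also gives (b) with probability at least $1-\delta/2$. ∎

We record two properties of Algorithm 1. The first holds by definition. The second follows from (P3) and Markov's inequality. Since (P3) holds for all $B$, it is valid whatever the batches contain, including when $W_t=0$.
$$W_{t+1}=\sum_{x\in L_{t+1}}W_t(x),\qquad L^+(a_t)\le\kappa/\tau.\tag{2}$$

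*Proof of Theorem 3.6.* Use Lemma 3.5 with $s=0$, and put $\tau=2(T+1)\kappa/\epsilon$. Choose $n$ such that
$$(n+1)^d\,(m\tau)^{T+1}<1.\tag{3}$$
This is possible because $m\tau=O\big(mTd\log(n+2)/(\epsilon n)\big)$ and $T+1>d$. For $T=2d$ it suffices that $(n+1)(m\tau)^2<1$, which holds for some $n=\tilde O(d^4m^2/\epsilon^2)$.

Fix $h^*\in\mathcal H$ with $L_P^g(h^*)\le\min\{\alpha,\epsilon/2,\delta/(3Tm)\}$. Each of the following events fails with probability at most $\delta/3$:

- $\Psi$ is an $(A,\kappa)$-potential for $h^*$.
- $h^*$ has strategic loss zero on all $Tm$ individuals in the batches.
- For each $t\in[T]$ with $L^-(h^{t-1})>\epsilon/2$, batch $t$ contains a negative individual on which $h^{t-1}$ has loss one.

For the last event, we use that batch $t$ is drawn independently of $h^{t-1}$ and that $Te^{-m\epsilon/2}\le\delta/3$. Assume all three events.

By (2), $L^+(h^T)\le(T+1)\kappa/\tau=\epsilon/2$. Suppose that $L^-(h^T)>\epsilon/2$. Since $h^0\ge\dots\ge h^T$, the same holds for every $h^t$. So every batch $t$ contains a negative individual $x$ who ends at an accepted point $b_t\in\{x\}\cup N_g(x)$. Then $b_t\in L_t$. Also $h^*$ rejects $b_t$, because it has no loss on this individual.

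Let $x$ be any point rejected by $h^*$. By (P2), $W_T(x)\ge\Psi(b_1,\dots,b_T,x)\ge1$. On the other hand, (2) gives $W_{t+1}\le m\tau W_t$. So by (3), $\tau W_T\le\tau(m\tau)^T(n+1)^d<1$. Hence $h^T$ rejects $x$.

Thus $h^T\le h^*$ everywhere, and $L^-(h^T)\le L^-(h^*)\le\epsilon/2$. This is a contradiction, so $L_P^g(h^T)\le\epsilon$. ∎

*Proof of Theorem 3.7.* Let $\epsilon'=\epsilon/10^5$, and let $o=\inf_{h\in\mathcal H}L_P^{0/1}(h)\le\mathrm{opt}$. From a separate part of the labeled sample, compute $\alpha_0\in[o+\epsilon',o+3\epsilon']$ and an estimate $\hat p$ within $\epsilon'$ of $p=P(y=1)$. Fix $h^*\in\mathcal H$ with $L_P^g(h^*)\le\mathrm{opt}+\epsilon'$.

*The learner.* It runs one phase for each value $\alpha_j=2^j\alpha_0\le1/9$, in increasing order. In phase $j$, take $s=\lceil d\log_2(n+2)\rceil$, with $n$ the largest integer for which $s/(18n)\ge\alpha_j$. By maximality $s/(18n)<2\alpha_j$. The parameters of Lemma 3.5 then satisfy
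$$\alpha_j\le\kappa\le27s/n\le972\,\alpha_j,\qquad A\le4^s.$$

Run Algorithm 1 afresh for $2s+1$ batches with $\tau=1/4$, but publish $a_t$ itself as $h^t$. Stop, and keep the current classifier, as soon as the accepted fraction of its batch is at most $\hat p+15\kappa$. If this never happens, output any classifier. There are $O(\log(2/\epsilon))$ phases, each of $O(d\log(2d/\epsilon))$ rounds.

*The good event.* With sample sizes as in the statement, the following hold with probability at least $1-\delta$.

First, the initial estimates are correct. Second, (P3) holds in every phase, since some hypothesis has error at most $\alpha_0$. Third, $\Psi$ is a potential for $h^*$ whenever $\alpha_j\ge\mathrm{opt}+\epsilon'$. Finally, by Hoeffding's inequality conditional on the past, in every batch the averages of the following functions of the original individual $(x,y)$ are within $\kappa$ of their means:

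- the indicator of ending at an accepted point;
- $(1-y)\,\ell^g(a_t,x,y)$;
- $\ell^g(h^*,x,y)$;
- $y\min\{W_t(x)/W_t,\,1/4\}$, when $W_t>0$.

*Stopping is safe.* By (2), $L^+(a_t)\le4\kappa$. The probability of ending at an accepted point therefore lies between $p+L^-(a_t)-4\kappa$ and $p+L^-(a_t)$. If the learner stops, then $L^-(a_t)\le21\kappa$, and so $L_P^g(a_t)\le25\kappa$. If it does not stop, then $L^-(a_t)>13\kappa$.

*The learner stops in time.* The first $j$ with $\alpha_j\ge\mathrm{opt}+\epsilon'$ satisfies $\alpha_j\le2\,\mathrm{opt}+3\epsilon'$. If $\alpha_j>1/9$, the claimed bound is trivial for $C\ge18$. Otherwise, suppose that phase $j$ is completed without stopping.

Let $m$ be the batch size, and consider the batch that responds to $a_t$. It contains $k'\ge12\kappa m$ negative individuals who end up accepted. The hypothesis $h^*$ has loss on at most $2\kappa m\le k'/6$ of them. So the number $k_{t+1}$ of entries of $L_{t+1}$ that $h^*$ rejects is at least $5k'/6>0$. By (P2), $W_t\ge k_1\cdots k_t>0$ for all $t\le 2s+1$.

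We now bound $W_{t+1}/W_t$ through (2). Each accepted negative individual contributes at most $1/4$. A positive individual originally at $x$ contributes at most $\min\{W_t(x)/W_t,1/4\}$, whether or not it moves. Therefore
$$W_{t+1}/W_t\le k'/4+2\kappa m\le5k'/12\le k_{t+1}/2 .$$
After $2s+1$ batches this gives $1\le A\,2^{-(2s+1)}\le1/2$, a contradiction.

The learner thus stops by phase $j$, with loss at most $25\cdot972\,(2\,\mathrm{opt}+3\epsilon')\le C\cdot\mathrm{opt}+\epsilon$. ∎

### B.2. An Unlearnable VC-Class

We prove Theorem 4.1. Fix positive integers $M$, $T$ and $1/\gamma$. We build a finite class for these parameters and take a disjoint union at the end. We first define a set of abstract *roles*, which Lemma A.2 will place randomly in the domain.

#### B.2.1. Roles and Moves

Let $Z$ be a finite set with $|Z|\ge(T+1)M/\gamma$. Its elements are the positive roles.

We build a finite rooted tree. Each node $v$ has a *level* $\mathrm{lev}(v)\in[0,1]$ and a set $S(v)\subseteq Z$. The root has level $0$ and the empty set. Call $S$ *admissible for $v$* if $S(v)\subseteq S\subseteq Z$ and $|S\setminus S(v)|\le M$.

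**Copy nodes.** For $k=0,\dots,T-1$ in turn, let $n_k$ be the number of nodes created at depth $k$. Choose a power of two $\Delta_k<1$, no larger than the previous ones, with
$$3\Delta_k\,n_k\,2^{T+1}\le\gamma/(2T).\tag{4}$$
Give each node $v$ of depth $k$ a child $w=(v,S,\lambda)$ for every admissible $S$ and every multiple $\lambda$ of $\Delta_k$ with $\mathrm{lev}(v)\le\lambda<1$. Set $S(w)=S$ and $\mathrm{lev}(w)=\lambda+\Delta_k$. Note that $\mathrm{lev}(v)$ is itself a multiple of $\Delta_k$.

We call the root and the copy nodes *inner nodes*. Let $n_*$ be their number.

**Shift nodes.** Give each inner node $v$ a child $w=(v,S,z)$ for every admissible $S$ and every $z\in Z\setminus S$. It is a leaf, with $S(w)=S$ and $\mathrm{lev}(w)=\mathrm{lev}(v)$. Fix an integer $K$ with
$$|Z|\,n_*\,2^{T+1}/K\le\gamma/2.\tag{5}$$

Levels and the sets $S(\cdot)$ are nondecreasing along branches.

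**Blocks.** Every node has a *block* of new roles, which inherit its level. Blocks are disjoint from each other and from $Z$. Let $\mathrm{Path}(v)$ be the union of the blocks of $v$ and its ancestors. Let $U_\lambda$ be the union of all blocks of level at most $\lambda$. The blocks are defined by induction on the level:

- The block of the root is empty.
- The block of a shift node $(v,S,z)$ is $\{r_1,\dots,r_K\}$. For this node we also write $r_0=z$.
- The block of a copy node $(v,S,\lambda)$ is a copy of $U_\lambda\setminus\mathrm{Path}(v)$. This set involves only lower levels.

Put $U=U_1$ and $R=Z\cup U$.

**Moves.** For each node $w$ with parent $v$, we define a partial injection $f_w$ of $R$. It fixes $S(w)\cup\mathrm{Path}(v)$ pointwise and has range $S(w)\cup\mathrm{Path}(w)$.

- For a copy node $(v,S,\lambda)$, its domain is $S\cup U_\lambda$. It sends each role of $U_\lambda\setminus\mathrm{Path}(v)$ to its copy.
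- For a shift node $(v,S,z)$, its domain is $S\cup\mathrm{Path}(v)\cup\{r_0,\dots,r_{K-1}\}$. It sends $r_i$ to $r_{i+1}$.

A *move* is a map $f_w$ or $f_w^{-1}$. A *packing move* is a map $f_w$ for a copy node $w$. Let $\mathcal M$ consist of the identity and all compositions of moves. Two facts follow directly from the definitions.

- **(F1)** A packing move that is defined at a role of $U$ is defined at all roles of $U$ of the same or lower level. It maps $U$-roles to $U$-roles.
- **(F2)** Suppose that a non-packing move $f_w^{\pm1}$ is defined at a role in the block of $u$. Then $w=u$, or $w$ is a proper descendant of $u$. In the second case the move fixes $S(u)\cup\mathrm{Path}(u)$ pointwise.

#### B.2.2. The VC Dimension

An ordered triple $(a,b,c)$ of distinct roles is *basic* if it has one of the following forms.

- **(A)** $a,b,c\in U$, no branch contains the nodes of both $a$ and $b$, and $\mathrm{lev}(c)\le\mathrm{lev}(a)$.
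- **(B)** For some shift node with parent $v$, we have $a=r_i$ and $b=r_j$ with $0\le i<j\le K$. Moreover, $c\in\mathrm{Path}(v)$ or $c=r_l$ with $i<l<j$.
- **(C)** $b$ is in the block of a copy node $u$, and $c\in\mathrm{Path}(u)$. Moreover, $a$ is one of the roles $r_0,\dots,r_K$ of a shift node that descends from $u$.

A triple is *guarded* if it is the image of a basic triple under a finite, possibly empty, sequence of packing moves. The third entry of a guarded triple always lies in $U$.

**Claim B.2.** *Every three-element set $Y\subseteq U$ can be ordered as a guarded triple.*

*Proof.* We use induction on the largest level in $Y$.

Suppose first that $Y$ is not contained in any $\mathrm{Path}(w)$. Choose $a\in Y$ of largest level and, subject to this, of largest depth. No element of $Y$ belongs to a proper descendant of the node of $a$. So some $b\in Y$ belongs to a node that is incomparable with it. This gives form (A).

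Otherwise, let $w$ be the deepest node whose block meets $Y$, so that $Y\subseteq\mathrm{Path}(w)$.

If $w$ is a shift node whose block contains at least two elements of $Y$, take the first and last of them as $a$ and $b$. This gives form (B).

If $w$ is a shift node whose block contains exactly one element $a$, then the other two lie in blocks of copy nodes above $w$. Let $b$ be one of larger or equal depth. This gives form (C).

If $w=(v,S,\lambda)$ is a copy node, then $f_w^{-1}(Y)\subseteq U_\lambda$ has a smaller largest level. Order this set by induction and apply $f_w$. ∎

**Claim B.3.** *If $(a,b,c)$ is guarded and a move $f$ is defined at $a$ and $b$, then $f$ is defined at $c$, and $(f(a),f(b),f(c))$ is guarded.*

*Proof.* We use induction on the least number of packing moves needed to obtain the triple from a basic one.

Let the triple be basic. In each form, one of $a,b$ lies in $U$ and has level at least $\mathrm{lev}(c)$. So (F1) settles the case where $f$ is a packing move. Let $f=f_w^{\pm1}$ be any other move.

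- Form (A) cannot occur, because the domain of $f$ lies in $Z\cup\mathrm{Path}(w)$.
- In form (B), $b$ lies in the block of a leaf. By (F2), this leaf is $w$. The move fixes $\mathrm{Path}(v)$ and shifts an interval of indices by one. So it is defined at $c$, and the image has form (B).
- In form (C), $a\notin S(u)\cup\mathrm{Path}(u)$, so $f\ne f_u^{-1}$. By (F2), $w$ is a proper descendant of $u$, and $f$ fixes $b$ and $c$. If $a\in S(w)$, then $f$ fixes $a$ too. Otherwise $a$ lies in $Z\setminus S(w)$ or in the block of a shift node. Since $f$ is defined at $a$, the node $w$ is then a shift node and $a$ is one of its roles $r_i$. It is sent to $r_{i\pm1}$, so the image has form (C).

Now let $(a,b,c)$ be the image of a guarded triple $(a',b',c')$ that needs fewer packing moves, under $f_u$ with $u=(v,S,\lambda)$. Then $a,b\in S\cup\mathrm{Path}(u)$ and $c\in\mathrm{Path}(u)$.

We claim that $a$ or $b$ lies in the block of $u$. If not, both lie in $S\cup\mathrm{Path}(v)$, so $a'=a$ and $b'=b$. Both $f_u$ and $f_u^{-1}$ are then defined at $a'$ and $b'$. By induction, both are defined at $c'$. Their domains intersect in $S\cup\mathrm{Path}(v)$, because the block of $u$ has level above $\lambda$. Hence $c'=c$. The two triples coincide, which contradicts minimality.

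So $f$ is defined at a role in the block of $u$. If $f$ is a packing move, (F1) shows that it is defined at $c$, and the image is guarded by definition. Otherwise (F2) applies. Either $f=f_u^{-1}$ and the image is $(a',b',c')$, or $f$ fixes the whole triple. ∎

Apply Lemma A.2 to $R$ and $\mathcal M$, obtaining $X$ and $\theta$. Add a new point $x_0$. For each $\theta$ in the support, let $h_\theta$ reject exactly $\theta(U)\cup\{x_0\}$.

**Claim B.4.** *The class of all $h_\theta$ has VC dimension at most two.*

*Proof.* A shattered set of three points avoids $x_0$ and is entirely rejected by some $h_{\theta_1}$. By Claim B.2, it equals $\{\theta_1(a),\theta_1(b),\theta_1(c)\}$ for a guarded triple $(a,b,c)$.

Suppose that $h_{\theta_2}$ rejects $\theta_1(a)$ and $\theta_1(b)$. Then $f=\theta_2^{-1}\circ\theta_1$ is defined at $a$ and $b$, and $f\in\mathcal M$ by Lemma A.2(2). Applying Claim B.3 to each move in $f$ shows that $f$ is defined at $c$ and that $f(c)\in U$. Hence $h_{\theta_2}$ also rejects $\theta_1(c)=\theta_2(f(c))$. So the set is not shattered. ∎

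#### B.2.3. The Hard Instance

Draw $\theta$, and independently draw $\Lambda$ uniformly from $[0,1]$. The distribution $P$ gives mass $1/2$ to $(x_0,0)$ and spreads the rest uniformly over the examples $(\theta(z),1)$ with $z\in Z$. The graph $g$ has exactly the edges from $x_0$ to $\theta(U_\Lambda)$. Then $L_P^g(h_\theta)=0$.

**The response rule.** Fix orderings of the nodes and of the roles. The "first" point of a subset of $\theta(U)$ refers to the ordering of roles.

The rule keeps a current inner node $v$ of level at most $\Lambda$, initially the root. Suppose that some individuals at $x_0$ have to move in response to $h$. The rule examines $v$, and then the copy children of $v$ of level at most $\Lambda$. Let $w$ be the first of these nodes for which $h$ accepts a point of $\theta(\mathrm{Path}(w))$. All individuals at $x_0$ move to the first such point, and $w$ becomes the current node.

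If there is no such $w$, they move to the first accepted point of $\theta(U_\Lambda)$, and the current node is unchanged. We then say that the rule *strays*.

All these moves are feasible, and the current node is determined by the earlier destinations.

**Itineraries.** Generate the examples from $M$ independent draws of either $x_0$ or a role in $Z$, made in advance and independently of $(\theta,\Lambda)$. Condition on these draws and on the randomness of the learner. Let $S^*\subseteq Z$ be the set of roles drawn. All probabilities below are over $(\theta,\Lambda)$.

An *itinerary* is a sequence $I=(v_0,\dots,v_t)$ with $t\le T$, where $v_0$ is the root and each $v_i$ is $v_{i-1}$ or a copy child of $v_{i-1}$. Fewer than $2^{T+1}$ itineraries end at any given node.

Given $I$, simulate the learner as follows. In round $i$, if $h^{i-1}$ rejects $x_0$ and accepts a point of $\theta(\mathrm{Path}(v_i))$, all individuals at $x_0$ move to the first such point. Otherwise nobody moves. Let $h_I$ be the classifier published after round $t$ of this simulation.

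If the true run follows $I$ for $t$ rounds without straying, then $h^t=h_I$. Moreover, $h_I$ does not depend on $\Lambda$, and it depends on $\theta$ only through the restriction to $S^*\cup\mathrm{Path}(v_t)$. Both statements remain true if labels and original features are revealed.

In the next two claims, fix an itinerary $I$ ending at $v$, and put $S=S(v)\cup S^*$. This set is admissible for $v$. We do not condition on the true run following $I$.

**Claim B.5.** *Let $v$ have depth $k<T$. The probability that all of the following hold is at most $3\Delta_k$:*

- *$\mathrm{lev}(v)\le\Lambda$;*
- *$h_I$ accepts a point of $\theta(U_\Lambda)$;*
- *$h_I$ rejects all of $\theta(\mathrm{Path}(w))$ for every copy child $w$ of $v$ with $\mathrm{lev}(w)\le\Lambda$.*

*Proof.* Write $\Delta=\Delta_k$. Let $F(\xi)$ be the probability that $h_I$ accepts a point of $\theta(U_\xi)$. This function is nondecreasing and vanishes for $\xi<0$.

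Condition on $\Lambda=\xi\ge\mathrm{lev}(v)+\Delta$. Let $\lambda$ be the multiple of $\Delta$ in $(\xi-2\Delta,\xi-\Delta]$. Then $w=(v,S,\lambda)$ is a copy child of $v$ of level at most $\xi$.

The move $f_w$ fixes every role on which $h_I$ depends, and it maps $U_\lambda$ onto $\mathrm{Path}(w)$. By Lemma A.2(1), $h_I$ accepts a point of $\theta(\mathrm{Path}(w))$ with probability exactly $F(\lambda)$. Since $\mathrm{Path}(w)\subseteq U_\xi$, the event in the claim has conditional probability at most
$$F(\xi)-F(\lambda)\le F(\xi)-F(\xi-2\Delta).$$
The integral of the right side over $\xi\in[0,1]$ is at most $2\Delta$. The remaining range $\mathrm{lev}(v)\le\Lambda<\mathrm{lev}(v)+\Delta$ has probability at most $\Delta$. ∎

**Claim B.6.** *Let $z\in Z\setminus S$, and let $r_1,\dots,r_K$ be the block of the shift node $w=(v,S,z)$. The probability that $h_I$ accepts $\theta(z)$ and rejects all of $\theta(r_1),\dots,\theta(r_K)$ is at most $1/(K+1)$.*

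*Proof.* This is Poincaré's recurrence argument. For $0\le i\le K$, let $E_i$ be the event that $h_I$ accepts $\theta(r_i)$ and rejects $\theta(r_j)$ for all $j>i$. These events are disjoint, and $E_0$ is the event in the claim.

The $i$-th power of $f_w$ fixes every role on which $h_I$ depends, and it sends $r_j$ to $r_{j+i}$ for $j\le K-i$. By Lemma A.2(1), $\Pr[E_i]$ equals the probability that $h_I$ accepts $\theta(r_0)$ and rejects $\theta(r_1),\dots,\theta(r_{K-i})$. This is at least $\Pr[E_0]$. Hence $(K+1)\Pr[E_0]\le1$. ∎

*Proof of Theorem 4.1.* Take a union bound over all itineraries and all $z$. By (4) and (5), with probability at least $1-\gamma$, none of the events in Claims B.5 and B.6 occurs. Assume this.

Before each of the $T$ batches, the current node has depth less than $T$. By induction on the round and Claim B.5, the rule never strays. So $h^T=h_I$ for an itinerary $I$ that ends at a node $v$ with $\mathrm{lev}(v)\le\Lambda$. Put $S=S(v)\cup S^*$, so that $|S|\le(T+1)M\le\gamma|Z|$. There are two cases.

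- If $h^T$ rejects all of $\theta(Z\setminus S)$, then $L^+(h^T)\ge(1-\gamma)/2$.
- Otherwise $h^T$ accepts $\theta(z)$ for some $z\in Z\setminus S$. By Claim B.6, it accepts $\theta(r)$ for some $r$ in the block of $(v,S,z)$. This block has level $\mathrm{lev}(v)\le\Lambda$, so $\theta(r)\in N_g(x_0)$. Hence $L^-(h^T)=1/2$.

In both cases $L_P^g(h^T)\ge1/2-\gamma$.

The bound $1-\gamma$ holds for every value of the draws and of the learner's randomness. By averaging, some fixed $(\theta,\Lambda)$ achieves it over the draws and the learner's randomness. This fixes $P$, $g$ and the response rule before any example is drawn.

Finally, let $\mathcal X$ be the disjoint union of the sets $X$ over all positive integers $M,T,1/\gamma$, together with a single point $x_0$. Extend each $h_\theta$ by accepting all points of the other components. Let $\mathcal H$ and $\mathcal G$ collect all the hypotheses and graphs.

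A shattered set avoids $x_0$ and is entirely rejected by some hypothesis, so it lies in one component. Hypotheses from other components accept all of it, so the proof of Claim B.4 gives $\mathrm{VC}(\mathcal H)\le2$. Every learner is defeated on the component that corresponds to its bounds $M$ and $T$ and to a sufficiently small $\gamma$. ∎
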